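# A Short Proof of the Frequency Principle for General Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Neural Networks (DNNs) trained by gradient methods usually fit the low frequencies of a target before the high ones, a behavior known as the Frequency Principle (F-Principle). Luo, Ma, Xu and Zhang made this quantitative in three theorems, on the initial, intermediate and final stages of training. We give a short, self-contained proof of all three under their original hypotheses. The proof rests on one Lipschitz estimate, which bounds the change of the high frequencies by the distance that the parameters move. It also doubles the decay exponent for the mean-squared error in the final stage.

## 1 Introduction

A basic question about deep learning is the order in which a network acquires the features of its target. Experiments point to the *F-Principle*, also called spectral bias: *low frequencies are fitted first* (Xu et al., 2019; Rahaman et al., 2019). Its explanation by the Fourier decay of the activation function was developed by Xu et al. (2020), and exact dynamics were later derived for infinitely wide two-layer networks (Luo et al., 2022). See Xu et al. (2025) for a survey.

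For networks of any fixed depth and width, the F-Principle was proved by Luo, Ma, Xu and Zhang (2021), cited below as LMXZ. Our numbering and comparisons refer to their arXiv version. They bound the share of the training progress that takes place above a frequency $\eta$ by a negative power of $\eta$, and they single out the intermediate stage as the key result. More recently, Lu et al. (2026) obtained an initial-stage analogue on manifolds, taking uniform regularity bounds as hypotheses. Wang and Gu (2026) treated models that are linear in their parameters. Neither work covers the three theorems of LMXZ, and we know of no proof of them other than the original one.

In this work we prove all three theorems, for both classes of loss functions and the full range of exponents, including the ReLU case. The intermediate stage follows by comparing two total variations with one number, the largest error in the time window. The other two stages follow from a common pair of inequalities. The guiding observation is that the network is a Lipschitz map from its parameters into a Sobolev space, so each theorem reduces to an estimate for a speed or a distance in parameter space.

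## 2 Preliminaries

We recall the setting of LMXZ and prove the two lemmas that we need.

### 2.1 Deep Neural Networks

Let $\theta\in\mathbb R^N$ collect the weights and biases of the network with input $h^{(0)}=x\in\mathbb R^d$ and layers

$$
h^{(l)}_i=\sigma^{(l)}_i\big(W^{(l)}_i\cdot h^{(l-1)}+b^{(l)}_i\big)\quad(1\le l<H),\qquad h^{(H)}=W^{(H)}\cdot h^{(H-1)}+b^{(H)}\in\mathbb R .
$$

Given a cutoff $\chi$ and a target $f_{\rm target}$, put

$$
h(x,\theta)=\chi(x)h^{(H)}(x,\theta),\qquad f=\chi f_{\rm target},\qquad u=h-f .
$$

We write $u(\theta)$ for the function $u(\cdot,\theta)$, and $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$.

### 2.2 Loss Function and Training Dynamics

Let $\rho$ be the density of the data and put $u_\rho=\sqrt\rho\,u$. Define

$$
E(\theta)=\int_{\mathbb R^d}\ell(u(x,\theta))\rho(x)\,dx,\qquad L_\rho(\theta)=\|u_\rho(\theta)\|^2,\qquad L(\theta)=\|u(\theta)\|^2 .
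$$

The training loss is $E$, denoted $\tilde L_\rho$ in LMXZ. The *$L^2$ loss* is the case $\ell(z)=z^2$, where $E=L_\rho$. A dot denotes the time derivative along a given solution $\theta(t)$, $t\ge0$, of the gradient flow. Thus

$$
\dot\theta=-\nabla E(\theta),\qquad \dot E=-|\dot\theta|^2. \tag{1}
$$

Let $\hat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$, $B_\eta=\{|\xi|<\eta\}$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The projection $P_\eta$ onto high frequencies is defined by $\widehat{P_\eta g}=\mathbf 1_{B_\eta^c}\hat g$. In particular, $P_0$ is the identity.

### 2.3 Assumptions

**Assumption 1 (regularity).** For some $k\in\{1,2,\dots,\infty\}$, the functions $\chi$, $f_{\rm target}$ and $\sigma^{(l)}_i$ belong to $W^{k,\infty}_{\rm loc}$. The cutoff $\chi$ vanishes outside a bounded set $\Omega'$.

**Assumption 2 (bounded density).** $0\le\rho\in L^\infty(\mathbb R^d)$.

**Assumption 3 (bounded trajectory).** The curve $\theta(t)$ is not constant and stays in a closed ball $D=\{|\theta|\le R\}$.

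**Assumption 4 (for the $L^2$ loss).** $\sqrt\rho\in W^{k,\infty}_{\rm loc}(\mathbb R^d)$.

**Assumption 5 (for a general loss).** $\ell\in C^2(\mathbb R;[0,\infty))$ and $\ell(0)=0$.

**Remark 1.** LMXZ require $C^{-1}\ell'(z)^2\le\ell(z)\le Cz^2$ near $0$. We use only the consequence $\ell(0)=0$. The $L^2$ loss satisfies Assumption 5.

**Remark 2.** When $k=1$, as for ReLU, differentiability is not automatic. Like LMXZ, we take a solution satisfying (1) as given. If it satisfies (1) only for almost every $t$, the conclusions hold at those times. For a scalar quantity $g$, one may read $|dg/dt|$ as $\limsup_{s\to t}|g(s)-g(t)|/|s-t|$, so no further differentiability is assumed.

### 2.4 Regularity

In the lemmas and proofs $k$ is finite. The theorems for $k=\infty$ follow by choosing a sufficiently large finite $k$.

We write $A\lesssim B$ for $A\le CB$, where $C$ may depend on $k$, the network, $\chi$, $f$, $\rho$, $\ell$ and the trajectory. It never depends on $\eta$, on the times considered, or on the points chosen in $D$.

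We use the standard fact that $W^{1,\infty}_{\rm loc}$ consists of the locally Lipschitz functions, whose weak derivatives are bounded by their local Lipschitz constants (Evans, 2010, §5.8.2). Hence $W^{k,\infty}_{\rm loc}$ consists of the $C^{k-1}$ functions whose derivatives of order at most $k-1$ are locally Lipschitz. This class is closed under sums, products and compositions. That is clear for $k=1$, and the product and chain rules give it for larger $k$ by induction.

**Lemma 1.** *Let Assumptions 1 and 3 hold. Let $w=u$, or let $w=u_\rho$ under Assumption 4. For $\theta,\theta'\in D$ and $\eta\ge0$,*

$$
\|P_\eta w(\theta)\|\lesssim\langle\eta\rangle^{-k}, \tag{2}
$$

$$
\|P_\eta w(\theta)-P_\eta w(\theta')\|\lesssim\langle\eta\rangle^{1-k}\,|\theta-\theta'|. \tag{3}
$$

*Consequently, along the trajectory,*

$$
\Big|\frac{d}{dt}\|P_\eta w\|^2\Big|\lesssim\langle\eta\rangle^{1-k}\,\|P_\eta w\|\,|\dot\theta|. \tag{4}
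$$

*Proof.* By the closure properties above, $w$ belongs to $W^{k,\infty}_{\rm loc}$ as a function of $(x,\theta)$ jointly. It vanishes for $x\notin\Omega'$. So for $|\alpha|\le k-1$, the function $\partial_x^\alpha w$ is bounded and Lipschitz on $\mathbb R^d\times D$, with support in $\overline{\Omega'}\times D$. The Lipschitz bounds in $x$ and in $\theta$ give, respectively,

$$
\|w(\theta)\|_{W^{k,2}}\lesssim1,\qquad \|w(\theta)-w(\theta')\|_{W^{k-1,2}}\lesssim|\theta-\theta'| .
$$

For $j=k$ and $j=k-1$, Plancherel's theorem gives

$$
\|P_\eta g\|\le\langle\eta\rangle^{-j}\|\langle\cdot\rangle^j\hat g\|\lesssim\langle\eta\rangle^{-j}\|g\|_{W^{j,2}} .
$$

This proves (2) and (3). For (4), combine (3) with

$$
\big|\|a\|^2-\|b\|^2\big|\le(\|a\|+\|b\|)\,\|a-b\| \tag{5}
$$

for $a=P_\eta w(\theta(s))$ and $b=P_\eta w(\theta(t))$. Divide by $|s-t|$ and let $s\to t$. ∎

For $k\ge2$, the function $u$ is $C^1$ and is supported in a fixed bounded set of $x$. Its first derivatives in $\theta$ and $t$ therefore exist in $L^2$ and may be taken under integral signs.

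**Lemma 2.** *Let Assumptions 1, 2, 3 and 5 hold with $k\ge2$, and put $r(\theta)=\rho\,\ell'(u(\theta))$.*

*(a) On $D$ we have $E\lesssim L$, and $r:D\to L^2(\mathbb R^d)$ is bounded and Lipschitz.*

*(b) The speed $|\dot\theta|$ has a positive lower bound on every interval $[0,T]$.*

*Proof.* (a) The values of $u$ on $\mathbb R^d\times D$ lie in a compact interval containing $0$, and $\ell''$ is bounded there. Also $\ell(0)=\ell'(0)=0$, since $0$ minimizes $\ell$. So on that interval $\ell(z)\lesssim z^2$, $|\ell'(z)|\lesssim|z|$, and $\ell'$ is Lipschitz. Now use $\rho\in L^\infty$ and (2), (3) with $\eta=0$.

(b) In $\nabla E=\int r\,\nabla_\theta u\,dx$, both factors are bounded Lipschitz maps from $D$ to $L^2$, the second because $k\ge2$. So $\nabla E$ is Lipschitz on $D$. By uniqueness for ordinary differential equations, a nonconstant trajectory never meets a zero of $\nabla E$. Thus $|\dot\theta|$ is continuous and positive. ∎

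## 3 Main Results

We first recall how LMXZ measure the F-Principle. We then state the theorems and compare the two proofs.

### 3.1 Characterization of F-Principle

Split the two squared errors at frequency $\eta>0$:

$$
L^+_{\rho,\eta}=\int_{B_\eta^c}|\hat u_\rho|^2d\xi=\|P_\eta u_\rho\|^2,\qquad L^-_{\rho,\eta}=L_\rho-L^+_{\rho,\eta},\qquad L^+_\eta=\int_{B_\eta^c}|\hat u|^2d\xi=\|P_\eta u\|^2 .
$$

For the $L^2$ loss, the F-Principle is expressed through the change of the loss:

$$
\frac{|dL^+_{\rho,\eta}/dt|}{|dL_\rho/dt|}\le C\eta^{-m}\quad\text{and}\quad\frac{|dL^-_{\rho,\eta}/dt|}{|dL_\rho/dt|}\ge1-C\eta^{-m}. \tag{A}
$$

For a general loss, it is expressed through the change of the output:

$$
\frac{\|d\hat h/dt\|_{L^2(B_\eta^c)}}{\|d\hat h/dt\|_{L^2(\mathbb R^d)}}\le C\eta^{-m}\quad\text{and}\quad\frac{\|d\hat h/dt\|_{L^2(B_\eta)}}{\|d\hat h/dt\|_{L^2(\mathbb R^d)}}\ge1-C\eta^{-m}. \tag{B}
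$$

The first ratio in (B) equals $\|P_\eta\dot h\|/\|\dot h\|$. A third measure compares the total variations of $L_\eta^+$ and $L$ over a time window. It allows for the fact that $L$ need not be monotone along the flow.

### 3.2 Main Theorems

Assumptions 1–3 are in force in all three theorems. Every estimate holds for all $\eta>0$, with $C$ independent of $\eta$.

**Initial Stage**

**Theorem 1 (F-Principle in the initial stage).** *Fix $T>0$.*

*($L^2$ loss) Let Assumption 4 hold. If $k=1$, assume also that $\inf_{0<t\le T}|\nabla L_\rho(\theta(t))|>0$. For each $1\le m\le2k-1$ there is $C>0$ such that (A) holds for all $t\in(0,T]$.*

*(General loss) Let Assumption 5 hold. For each $1\le m\le k-1$ there is $C>0$ such that (B) holds for all $t\in(0,T]$.*

The extra condition for $k=1$ is the one imposed by LMXZ. They also assume $\nabla E(\theta(T))\ne0$, which follows from the other hypotheses.

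**Intermediate Stage**

**Theorem 2 (F-Principle in the intermediate stage).** *(General loss) Let Assumption 5 hold. For each $1\le m\le k-1$ there is $C>0$ such that*

$$
\frac{\int_{T_1}^{T_2}|dL^+_\eta/dt|\,dt}{\int_{T_1}^{T_2}|dL/dt|\,dt}\le C\sqrt{T_2-T_1}\;\eta^{-m}
$$

*whenever $0\le T_1<T_2$ and $L(\theta(T_2))\le\frac12L(\theta(T_1))$.*

**Final Stage**

**Definition 1.** A point $\theta^*$ is a *non-degenerate global minimizer* if $E(\theta^*)=0$ and the Hessian at $\theta^*$, that is, the derivative of $\nabla E$ there, exists and is positive definite.

**Theorem 3 (F-Principle in the final stage).** *Let $\theta(t)$ converge to a non-degenerate global minimizer $\theta^*$.*

*($L^2$ loss) Let Assumption 4 hold. For each $1\le m\le2k-2$ there is $C>0$ such that (A) holds for all $t>0$.*

*(General loss) Let Assumption 5 hold. For each $1\le m\le k-1$ there is $C>0$ such that (B) holds for all $t>0$.*

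For the $L^2$ loss, LMXZ prove the smaller range $1\le m\le k-1$.

### 3.3 Discussion

The proof is simpler than the original in three places.

**Regularity.** LMXZ prove three lemmas, leading to weighted $L^1$ estimates for the parameter gradients of $|\hat u|^2$ and $|\hat u_\rho|^2$. Treating $(x,\theta)$ as one variable replaces these by Lemma 1. Its bounds are automatically uniform in $\theta$, and no chain rule is applied to a ReLU.

**Intermediate stage.** LMXZ split the denominator into two square roots, which leaves the auxiliary ratio $\int L\,dt\big/\int|\dot L|\,dt$ to be bounded. They estimate second time derivatives of $\theta$ and $L$, and then distinguish two cases according to the size of $\max L$. We compare numerator and denominator directly with $\max L$, and all of these steps disappear.

**Final stage.** LMXZ bound the residual by $\sqrt E$, using $\ell'^2\lesssim\ell$ in the general case, and then expand both $E$ and $\nabla E$ at $\theta^*$. We bound the residual by $|\theta-\theta^*|$, using the Lipschitz estimates already at hand. For the $L^2$ loss this keeps the frequency decay of the residual, which doubles the exponent.

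Several ingredients are taken from LMXZ and reproved here: the Sobolev tail bound, the comparison $E\lesssim L$, the uniqueness argument in Lemma 2(b), and the uses of the Cauchy–Schwarz inequality in (7) and (8) below. Lipschitz dependence of a network on its parameters is well known in the uniform norm (Petersen et al., 2021, Proposition 4.1). Inequality (9) is the classical error bound of optimization theory (see Luo and Tseng, 1993).

## 4 Proof of Theorems

In (A) and (B), the second inequality follows from the first by the triangle inequality. Also $\langle\eta\rangle^{-j}\le\eta^{-m}$ for $0\le m\le j$ and all $\eta>0$. So it suffices to prove each upper bound with $\langle\eta\rangle^{-j}$, where $j$ is the largest exponent claimed.

Except in the $L^2$ part of Theorem 1, the range of $m$ is empty for $k=1$. Everywhere else we may assume $k\ge2$.

### 4.1 F-Principle: Initial Stage (Theorem 1)

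We begin with two inequalities that hold at all times. For the $L^2$ loss, divide (4) by $|\dot L_\rho|=|\dot\theta|^2$ to get

$$
\frac{|\dot L^+_{\rho,\eta}|}{|\dot L_\rho|}\lesssim\langle\eta\rangle^{1-k}\,\frac{\|P_\eta u_\rho\|}{|\dot\theta|} \tag{6}
$$

wherever $\dot\theta\ne0$. For a general loss, difference quotients in (3) give $\|P_\eta\dot h\|\lesssim\langle\eta\rangle^{1-k}|\dot\theta|$. By (1) and Lemma 2(b),

$$
0<|\dot\theta|^2=-\dot E=-\int r\,\dot h\,dx\le\|r\|\,\|\dot h\| .
$$

Hence

$$
\frac{\|P_\eta\dot h\|}{\|\dot h\|}\lesssim\langle\eta\rangle^{1-k}\,\frac{\|r\|}{|\dot\theta|}. \tag{7}
$$

**Proof of Theorem 1.** On $(0,T]$ the speed $|\dot\theta|$ has a positive lower bound, by hypothesis if $k=1$ and by Lemma 2(b) otherwise. By (2), the right side of (6) is then at most $C\langle\eta\rangle^{1-2k}$. By Lemma 2(a), the right side of (7) is at most $C\langle\eta\rangle^{1-k}$. ∎

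### 4.2 F-Principle: Intermediate Stage (Theorem 2)

**Proof of Theorem 2.** Put $\tau=T_2-T_1$ and $M=\max_{[T_1,T_2]}L(\theta(t))$. By the Cauchy–Schwarz inequality, (1) and $0\le E\lesssim L$, the length of the path satisfies

$$
\int_{T_1}^{T_2}|\dot\theta|\,dt\le\Big(\tau\int_{T_1}^{T_2}|\dot\theta|^2dt\Big)^{1/2}\le\sqrt{\tau E(\theta(T_1))}\lesssim\sqrt{\tau L(\theta(T_1))}. \tag{8}
$$

In particular $M>0$, by Lemma 2(b). Since $\|P_\eta u\|\le\sqrt M$ on the window, (4) and (8) give

$$
\int_{T_1}^{T_2}|\dot L^+_\eta|\,dt\lesssim\langle\eta\rangle^{1-k}\sqrt\tau\,M .
$$

On the other hand, $L$ takes the value $M$ in the window and ends at $L(\theta(T_2))\le\frac12L(\theta(T_1))\le\frac12M$. So

$$
\int_{T_1}^{T_2}|\dot L|\,dt\ge\tfrac12M .
$$

Dividing these two bounds proves the theorem. ∎

The same argument applies to increments. LMXZ prove the next statement as their Corollary 2, under the additional condition that $L(\theta(t))\le L(\theta(T_1))$ throughout the window.

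**Corollary 1.** *Under the hypotheses of Theorem 2,*

$$
\frac{|L^+_\eta(\theta(T_1))-L^+_\eta(\theta(T_2))|}{|L(\theta(T_1))-L(\theta(T_2))|}\le C\sqrt{T_2-T_1}\;\eta^{-m}.
$$

*Proof.* By (5), (3) and (8), the numerator is $\lesssim\langle\eta\rangle^{1-k}\sqrt\tau\,L(\theta(T_1))$. The denominator is at least $\frac12L(\theta(T_1))$, which is positive by (8) and Lemma 2(b). ∎

### 4.3 F-Principle: Final Stage (Theorem 3)

**Proof of Theorem 3.** The limit $\theta^*$ lies in $D$ and minimizes $E$ over $\mathbb R^N$. Hence $\nabla E(\theta)=\Lambda(\theta-\theta^*)+o(|\theta-\theta^*|)$, where the Hessian $\Lambda$ is invertible. It follows that

$$
|\theta(t)-\theta^*|\lesssim|\dot\theta(t)| \tag{9}
$$

for all sufficiently large $t$. On the remaining bounded interval, (9) holds by Lemma 2(b), because its left side is at most $2R$.

For the $L^2$ loss, $E(\theta^*)=0$ means $u_\rho(\theta^*)=0$. So (3) with $\theta'=\theta^*$, followed by (9), gives $\|P_\eta u_\rho\|\lesssim\langle\eta\rangle^{1-k}|\dot\theta|$. The right side of (6) is therefore $\lesssim\langle\eta\rangle^{2-2k}$ for all $t>0$.

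For a general loss, $E(\theta^*)=0$ means $\ell(u(x,\theta^*))=0$ for almost every $x$ with $\rho(x)>0$. Since $\ell\ge0$, every zero of $\ell$ is a zero of $\ell'$, so $r(\theta^*)=0$. Lemma 2(a) and (9) give $\|r\|\lesssim|\theta-\theta^*|\lesssim|\dot\theta|$. The right side of (7) is therefore $\lesssim\langle\eta\rangle^{1-k}$ for all $t>0$. ∎
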